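# Exact model-reference control via unit-vector sliding modes under hidden dynamics: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral sliding mode control can make an unknown linear plant of relative degree one reproduce a reference model exactly. Hidden actuator or sensor dynamics raise the relative degree. This paper determines when the unmodified unit-vector law remains exact, meaning that every Filippov solution starting on the ideal trajectory stays on it. Consider a square plant of strict relative degree $\nu\ge2$, and let $G$ be its high-frequency gain multiplied by the invertible gain matrix of the law. The law is exact for all sufficiently small matched disturbances with concave modulus of continuity $\omega$ if and only if $\nu=2$, $G$ is *symmetric* positive definite, and $\int_0^1 dh/\omega(h)=\infty$. For $\nu=2$, any asymmetry produces a motion that leaves the sliding manifold without any disturbance, even when all eigenvalues of $G$ are real and positive. Consequently, the only gain that is exact for all first-order actuator lags is the transpose of the nominal high-frequency gain, up to positive row scaling. For minimum-phase plants, a stable linear controller and Lipschitz disturbances within the control authority, small lags of order $\mu$ and a small error $\kappa$ in that transpose give a matching error $O(\mu\kappa^2)$. This order is attained.

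## 1 Introduction

Controllers are tuned from data mainly when the plant is poorly known. In direct model-reference methods, such as virtual reference feedback tuning [3], the designer prescribes the closed-loop behavior and never builds a plant model. Drives, valves and sensors are then rarely described either. A guarantee for such a design is therefore much more useful if one knows whether it survives their dynamics.

### 1.1 From scalar relays to multivariable unit-vector control

Riva, Incremona, Formentin and Ferrara [1] recently introduced a data-driven version of integral sliding mode control [2], called DD-ISMC. It adds the term $\rho K\sigma/\|\sigma\|$ to a linear controller, where $\sigma$ is the difference between the model output and the plant output. Their analysis assumes that $CB$ is invertible. They select $K$ from data so that $CBK$ has positive definite symmetric part, and obtain exact matching under matched disturbances. At relative degree one, unit-vector control is known to need only that $-CBK$ be Hurwitz and that $\rho$ be large enough [4, 5].

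In the experiment of [1], the propeller dynamics violate the relative degree assumption. The authors regard their guarantees as approximate in that case, and note that the situation is typical in applications. This raises the question of which hidden dynamics actually destroy exactness.

For a single input, much is classical. Anosov [6] showed that the equilibrium of a relay loop can be stable at relative degree two and is unstable from degree three on. Pogromsky, Heemels and Nijmeijer [7] proved uniqueness of Filippov solutions at relative degree two, given the correct feedback sign, and showed that it can fail at higher degree. The higher-order sliding modes and the chattering caused by actuators are studied in [8, 9]. Recent work on a single switching surface includes [10, 11].

To our knowledge, no corresponding criterion is available for the multivariable unit-vector law. The results above suggest that it should be a condition on eigenvalues. We show that it is not.

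### 1.2 Main contributions of the paper

We treat square plants of strict relative degree $\nu\ge2$, with any number of inputs, under ideal switching. Let $G=CA^{\nu-1}BK$, with $K$ invertible. Theorem 9 shows that the law is exact for all small disturbances with a given concave modulus of continuity if and only if

1. $\nu=2$;
2. $G$ is symmetric positive definite;
3. the modulus satisfies Osgood's condition.

Under these conditions, any gain $\rho$ that strictly dominates the equivalent control is sufficient.

The main difficulty is the necessity of symmetry. If $G$ has distinct positive eigenvalues, the linear equation $\ddot\sigma=-G\sigma$ has only bounded solutions. We prove that $\ddot\sigma=-G\sigma/\|\sigma\|$ nevertheless has a self-similar spiral emerging from the origin, unless $G$ is symmetric. The spiral persists in the complete closed loop.

This case arises in the standard design. The choice $K=(CB)^{-1}$, computed on the nominal plant, generally produces such a matrix when the actuators have unequal time constants. Corollary 10 identifies the gains that are exact for all time constants. Theorem 11 quantifies the loss when such a gain is only estimated, under stability and Lipschitz assumptions.

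Several tools are borrowed. The frozen-energy estimate and the resonant disturbance follow ideas used for wave equations with rough coefficients [12]. Solutions built from accumulating arcs are familiar in impact mechanics [13]. Anisotropic kinetic energies are used for non-gradient forces in [14], and transposed gains have a long history in passivity-based design [15].

### 1.3 Outline of the paper

Section 2 derives the error dynamics and states the problem. Section 3 proves the criterion. Section 4 applies it to the choice of $K$, Section 5 gives examples, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

*Matrices.* Norms are Euclidean, and SPD means symmetric positive definite. For $a,b\in\mathbb R^2$ we write $a\wedge b=a_1b_2-a_2b_1$, so that $(Ga)\wedge(Gb)=\det G\,(a\wedge b)$. The notation $f\lesssim g$ means $f\le cg$ for a constant $c$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

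*Signals.* A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at zero. Concavity gives $h\lesssim\omega(h)$ on bounded intervals. The class $\mathcal D_\omega$ consists of the signals $w$ such that $\|w(t)-w(s)\|\le c\,\omega(|t-s|)$ for some $c$ depending on $w$. A modulus is *Osgood* if
$$\int_0^1\frac{dh}{\omega(h)}=\infty .$$
The Lipschitz and log-Lipschitz moduli are Osgood. The Hölder moduli $h^\alpha$ with $\alpha<1$ are not.

### 2.2 Plant and control law

Consider
$$\dot x=Ax+B(u+d),\qquad y=Cx,\qquad u,d,y\in\mathbb R^m ,\tag{1}$$
with transfer function $P(s)$. Any hidden dynamics are included in (1).

Let $y_{\rm o}$ be the response of the reference model to the reference $r$. As in [1], we suppose that some locally bounded ideal input $u_0$ drives the undisturbed plant along a trajectory $x_{\rm o}$ with output $y_{\rm o}$. The DD-ISMC law is
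$$u=\hat u_0+\rho Kn,\qquad n=\frac{\sigma}{\|\sigma\|},\qquad \sigma=y_{\rm o}-y,\tag{2}$$
where $\hat u_0$ is the output of a proper linear controller $\hat R_0$ driven by $r-y$.

Solutions are understood in the sense of Filippov [16]. Thus $n(t)$ is measurable and may take any value in the closed unit ball when $\sigma(t)=0$. Solutions exist globally, and locally uniform limits of solutions are solutions.

We assume the following.

- **A1.** The plant has strict relative degree $\nu\ge2$: $CA^jB=0$ for $j<\nu-1$, and $CA^{\nu-1}B$ is invertible.
- **A2.** The matrix $K$ is invertible.

The *loop gain* is the invertible matrix
$$G:=CA^{\nu-1}BK .$$

### 2.3 Perturbed dynamics and problem statement

Let $\hat u_{0,\rm o}$ be the output of $\hat R_0$ when it is driven by $r-y_{\rm o}$. The signal $d_0:=\hat u_{0,\rm o}-u_0$ is the residual disturbance of [1], evaluated along the ideal motion. Put
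$$w:=K^{-1}(d+d_0).$$

**Lemma 1.** *Under A1 and A2, the deviation of the plant and controller states from their ideal trajectories has linear coordinates $\xi=(\sigma,\dot\sigma,\dots,\sigma^{(\nu-1)},\eta)$ in which*
$$\sigma^{(\nu)}=-G(\rho n+w)+F\xi,\qquad \dot\eta=Q\eta+\Gamma\sigma ,\tag{3}$$
*for constant matrices $F,Q,\Gamma$.*

*Proof.* Subtracting the ideal trajectories gives a linear system with input $K(\rho n+w)$, output $-\sigma$ and transfer function $(I+P\hat R_0)^{-1}P$. Since $\hat R_0$ is proper, its first $\nu$ Markov parameters equal those of $P$. Equation (3) is its Byrnes–Isidori normal form [17]. ∎

The matching objective of [1], namely $x\equiv x_{\rm o}$ and $y\equiv y_{\rm o}$, amounts to $\xi\equiv0$ whenever $\xi(0)=0$.

We call the law **$\omega$-exact** if there are $\rho,\bar w>0$ with the following property: for every $w\in\mathcal D_\omega$ with $\sup\|w\|\le\bar w$, the only solution of (3) with $\xi(0)=0$ is $\xi\equiv0$.

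By scaling, only the ratio $\bar w/\rho$ matters. Every signal $w$ occurs in the original loop: take $r=0$, zero initial states and $d=Kw$.

> **Problem 1.** Under A1 and A2, characterize the plants, gains $K$ and moduli $\omega$ for which the law (2) is $\omega$-exact.

## 3 Sliding Mode Generation Under Hidden Dynamics

Assumptions A1 and A2 are in force throughout this section.

### 3.1 Symmetric loop gains

When $\nu=2$ and $G$ is SPD, the leading part of (3) describes a particle with inertia $G^{-1}$ in a conical potential well.

**Proposition 2.** *Let $\nu=2$, let $G$ be SPD, and let $\omega$ be Osgood. Suppose that $w=w_1+w_2$, with $w_1\in\mathcal D_\omega$ and $w_2$ locally absolutely continuous, and that $\sup\|w\|<\rho$. Then $\xi\equiv0$ is the only solution of (3) with $\xi(0)=0$.*

*Proof.* The zero solution is obtained with $n=-w/\rho$. Suppose there is another one, and let $t_0$ be the largest time such that $\xi=0$ on $[0,t_0]$. Set $v=\dot\sigma$ and
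$$E=\tfrac12v^\top G^{-1}v+\rho\|\sigma\|+w^\top\sigma\asymp\|v\|^2+\|\sigma\|,\qquad R(t)=\max_{[t_0,t]}\sqrt E .$$
The function $R$ is continuous. It is positive for $t>t_0$, because $\eta$ remains zero as long as $\sigma$ does. On $[t_0,t_0+1]$ we have
$$\|v\|\lesssim R,\qquad\|\sigma\|\lesssim R^2,\qquad\|\xi\|\lesssim R,\qquad\|\dot v\|\lesssim1 .$$
Choose $t_1>t_0$ with $t_1+R(t_1)\le t_0+1$.

Fix $t\in(t_0,t_1]$ and put $h=R(t)$. Since $\dot v$ is bounded, $\|\xi\|\lesssim h$ and $\|\sigma\|\lesssim h^2$ on $[t,t+h]$. Also, $\frac{d}{dt}\|\sigma\|=n^\top v$ almost everywhere, because $v=0$ almost everywhere on $\{\sigma=0\}$. Differentiating $E$ with $w$ frozen at time $t$ therefore gives, for $s\in[t,t+h]$,
$$E(s)-E(t)=\int_t^s v(\tau)^\top\big(w(t)-w(\tau)+G^{-1}F\xi(\tau)\big)d\tau+\big(w(s)-w(t)\big)^\top\sigma(s).$$

Let $\phi=\int_t^{t+h}\|\dot w_2\|$. The right-hand side is $\lesssim h^2(\omega(h)+\phi)$. Hence
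$$R(t+h)-R(t)\lesssim h\,(\omega(h)+\phi)\lesssim\omega(h)\,(h+\phi),$$
and, since $\omega$ is nondecreasing,
$$\int_{R(t)}^{R(t+h)}\frac{ds}{\omega(s)}\lesssim h+\phi .$$

Iterate the step $t\mapsto t+R(t)$. The step lengths do not decrease, so $t_1$ is passed after finitely many steps. Summing gives
$$\int_{R(t)}^{R(t_1)}\frac{ds}{\omega(s)}\lesssim1+\int_{t_0}^{t_0+1}\|\dot w_2\| ,$$
uniformly in $t\in(t_0,t_1]$. Letting $t\downarrow t_0$ contradicts the Osgood condition. ∎

**Remark 1 (Gain and admissible disturbances).** The zero solution exists only if $\|w\|\le\rho$, so the gain condition is optimal up to equality. The term $w_2$ covers the Sobolev disturbances $d\in\mathcal H^p$, $p\ge1$, assumed in [1]. Isolated jumps of $w$, such as those caused by reference steps, are handled by applying the proposition between consecutive jumps. ▽

### 3.2 Nonsymmetric loop gains

We first study the planar equation
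$$\ddot\sigma=-G\frac{\sigma}{\|\sigma\|}.\tag{4}$$
It is invariant under time reversal, under $\sigma\mapsto-\sigma$, and under the dilations $\sigma(t)\mapsto c^2\sigma(t/c)$.

Write $\ell=\sigma\wedge\dot\sigma$ and $n=(\cos\theta,\sin\theta)$. A *half-turn with ratio* $\lambda>0$ is a solution on an interval $[0,T]$ such that $\ell>0$, the angle $\theta$ increases from $0$ to $\pi$, and
$$\sigma(T)=-\lambda^2\sigma(0),\qquad\dot\sigma(T)=-\lambda\dot\sigma(0).\tag{5}$$

**Lemma 3.** *If $G\in\mathbb R^{2\times2}$ has no eigenvalue in $(-\infty,0]$, then (4) has a half-turn. If moreover $G\ne G^\top$, its ratio is different from $1$.*

*Proof.* For $\alpha\in[0,1]$, the matrix $G_\alpha=(1-\alpha)I+\alpha G$ has no eigenvalue in $(-\infty,0]$. In particular, $\det G_\alpha>0$.

Consider the solution for $G_\alpha$ with $\sigma(0)=(1,0)$ and $\dot\sigma(0)=p$, where $p_2>0$. Let $\mathcal O$ be the set of pairs $(\alpha,p)$ for which it reaches $\theta=\pi$ at some time $T$, with $\ell>0$ on $[0,T]$. This set is relatively open, and
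$$\Pi_\alpha(p)=-\frac{\dot\sigma(T)}{\|\sigma(T)\|^{1/2}}$$
is smooth on it. Fixed points of $\Pi_\alpha$ correspond to half-turns, up to dilation.

Steps 1–3 show that the fixed points form a compact subset of $\mathcal O$. By homotopy invariance [18], the Brouwer degree of $p-\Pi_\alpha(p)$ is then independent of $\alpha$. Step 4 shows that it is nonzero.

*Step 1: limits of half-turns.* Take a sequence of half-turns $\sigma_k$, with matrices $G_k=G_{\alpha_k}$ and ratios $\lambda_k$, dilated so that $T=1$. The accelerations are uniformly bounded. By (5), a convex combination of the endpoint values of $\dot\sigma_k$ vanishes, and the same holds for $\sigma_k$. Hence $\dot\sigma_k$ and $\sigma_k$ are uniformly bounded.

By the theorems of Arzelà–Ascoli and Helly, along a subsequence we have $G_k\to G_*$, $\sigma_k\to\sigma$ in $C^1$, and $\theta_k\to\theta$ pointwise. The limit angle is nondecreasing, and with $n=(\cos\theta,\sin\theta)$,
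$$\ddot\sigma=-G_*n,\qquad\sigma=\|\sigma\|n .$$

Suppose $\lambda_k\to\infty$. Then $\sigma(0)=\dot\sigma(0)=0$, so
$$\sigma(t)=-\tfrac12t^2G_*n(0^+)+o(t^2).$$
Thus $n(0^+)$ is an eigenvector of $G_*$ with a nonpositive eigenvalue, which is impossible. The same argument at $t=1$ excludes $\lambda_k\to0$.

We may therefore assume $\lambda_k\to\lambda\in(0,\infty)$. Extend the limit by
$$\sigma(1+\lambda t)=-\lambda^2\sigma(t),\qquad\theta(1+\lambda t)=\theta(t)+\pi,\qquad t\in[0,1],$$
and extend each $\sigma_k$ likewise, using $\lambda_k$. The extensions are $C^1$ and satisfy the same equations.

*Step 2: the limit is a half-turn or lies on a line.* Fix $t_0\in[0,1]$ and put $t_1=1+\lambda t_0$. Relations (5) hold between $t_0$ and $t_1$, so
$$(1+\lambda)\dot\sigma(t_0)=\int_{t_0}^{t_1}G_*n\,dt,$$
$$(1+\lambda^2)\sigma(t_0)=\int_{t_0}^{t_1}(t_1-t)G_*n\,dt-(t_1-t_0)\dot\sigma(t_0).$$
Taking the wedge product gives
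$$(1+\lambda)(1+\lambda^2)\,\ell(t_0)=\det G_*\iint_{t_0<t<s<t_1}(s-t)\sin\big(\theta(s)-\theta(t)\big)\,ds\,dt .$$

The integrand is nonnegative, because $\theta$ increases by exactly $\pi$ on $[t_0,t_1]$. Hence $\ell(t_0)>0$, unless $n$ lies almost everywhere on a single line. If $\ell>0$ on all of $[0,1]$, the limit is a half-turn and the corresponding fixed points converge in $\mathcal O$.

*Step 3: the limit cannot lie on a line.* Suppose $\sigma=z(t)e$ with $\|e\|=1$. Then $G_*e=ge$ with $g>0$, and the energy $\frac12\dot z^2+g|z|$ is a positive constant. By (5), $\lambda=1$.

Choose $t_0\in[0,1]$ and the sign of $e$ so that $z(t_0)>0$. The zeros of $z$ are simple and $\theta$ is monotone. Hence $z$ has exactly one zero $t_*$ in $I=[t_0,t_0+1]$. This zero is interior, and $z$ changes sign there.

Let $e_k=n_k(t_0)$, so that $e_k\to e$. On $I_k=[t_0,1+\lambda_kt_0]$ define
$$z_k=e_k^\top\sigma_k,\qquad y_k=e_k\wedge\sigma_k .$$
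The function $y_k$ is positive inside $I_k$ and vanishes at its endpoints. It satisfies
$$-\ddot y_k=a_k\frac{y_k}{\|\sigma_k\|}+b_k\frac{z_k}{\|\sigma_k\|},$$
where $(b_k,a_k)$ is the second row of $G_k$ in the positively oriented orthonormal basis starting with $e_k$. In particular, $a_k\to a:=\det G_*/g>0$.

Normalize by
$$\varepsilon_k=|b_k|+\int_{I_k}\frac{y_k}{\|\sigma_k\|}\,dt,\qquad Y_k=\frac{y_k}{\varepsilon_k},$$
and extend $Y_k$ by zero. The integrals $\int_{I_k}|\ddot Y_k|$ are bounded, so the $Y_k$ are uniformly Lipschitz. Along a subsequence, $Y_k\to Y\ge0$ uniformly, $b_k/\varepsilon_k\to b$, and the measures $Y_k\,dt/\|\sigma_k\|$ converge weakly to a measure $\mathfrak m\ge0$ on $I$. Then
$$|b|+\mathfrak m(I)=1,\qquad-\ddot Y=a\,\mathfrak m+b\operatorname{sign}z\quad\text{inside }I.\tag{6}$$
The measure $\mathfrak m$ has no mass at the endpoints, since $\|\sigma_k\|$ is bounded below near them.

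Fatou's lemma gives $\int_IY/|z|\le1$. Since $1/|z|$ is not integrable at $t_*$, it follows that $Y(t_*)=0$.

By (6), $\ddot Y\le|b|$, so $\dot Y$ can only jump downward. As $t_*$ is a minimum of $Y$, both one-sided derivatives vanish there. If $b\neq0$, then $\ddot Y\le-|b|$ on one side of $t_*$, which makes $Y$ negative. Hence $b=0$.

Now $Y$ is concave and nonnegative with an interior zero, so $Y\equiv0$. This gives $\mathfrak m=0$ and contradicts (6). Compactness is proved.

*Step 4: the degree at $\alpha=0$.* For $G_0=I$, the quantity $\ell$ is constant. As a function of $\theta$, the variable $U=\ell^{2/3}/\|\sigma\|$ is invariant under dilations and satisfies Binet's equation
$$U''+U=U^{-2}.\tag{7}$$
In the coordinates $(U,U')=(p_2^{2/3},-p_1p_2^{-1/3})$, the map $\Pi_0$ is the time-$\pi$ map of (7).

Consider a nonconstant periodic solution of (7), and let $q=U^2$ have extreme values $q_1<q_2$. The first integral $(U')^2+U^2+2/U=c$ gives, for $q_1<q<q_2$,
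$$\tfrac14(q')^2=cq-q^2-2\sqrt q<(q-q_1)(q_2-q).$$
Indeed, the difference of the last two expressions is strictly convex and vanishes at $q_1$ and $q_2$. Passing from one extreme to the other therefore takes an angle greater than
$$\int_{q_1}^{q_2}\frac{dq}{2\sqrt{(q-q_1)(q_2-q)}}=\frac\pi2 .$$
So the minimal period exceeds $\pi$, and the equilibrium $U=1$ is the only fixed point of $\Pi_0$.

The linearization at this equilibrium has frequency $\sqrt3$. Thus $\det(I-D\Pi_0)=2-2\cos(\sqrt3\pi)>0$, and the degree is $1$. Hence $\Pi_1$ has a fixed point.

*Step 5: the ratio.* Write $G^{-1}=S+\Omega$, with $S$ symmetric and $\Omega$ skew-symmetric. If $G\ne G^\top$, then $a^\top\Omega b=\beta\,a\wedge b$ for some $\beta\ne0$. With $v=\dot\sigma$,
$$\frac{d}{dt}\Big(\tfrac12v^\top Sv+\|\sigma\|\Big)=-\beta\,v\wedge\dot v .$$
If $\lambda=1$, the left-hand side has integral zero over the half-turn. However, $v(T)=-v(0)$ gives
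$$\int_0^Tv\wedge\dot v\,dt=\iint_{t<s}\dot v(t)\wedge\dot v(s)\,ds\,dt=\det G\iint_{t<s}\sin\big(\theta(s)-\theta(t)\big)\,ds\,dt>0 .$$
Hence $\lambda\ne1$. ∎

The planar result extends to every dimension.

**Lemma 4.** *Let $G\in\mathbb R^{m\times m}$ be invertible and not SPD. Then (4), considered in $\mathbb R^m$, has a solution*
$$\sigma(t)=t^2X_*(\log t),\qquad t>0,$$
*where $X_*$ is smooth, periodic (possibly constant) and nowhere zero.*

*Proof.* If $Ge=ge$ with $g<0$ and $\|e\|=1$, take $X_*=|g|e/2$.

Otherwise $G$ has a nonreal eigenvalue, a Jordan chain of length two, or two nonorthogonal eigenvectors with different eigenvalues. If none of these occurred, $G$ would be orthogonally diagonalizable with positive eigenvalues, hence SPD.

In each case there is an invariant plane on which $G$ is nonsymmetric and has no eigenvalue in $(-\infty,0]$. Equation (4) restricts to this plane, and Lemma 3 gives an arc satisfying (5) with $\lambda\ne1$. Reversing time if necessary, assume $\lambda>1$.

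Translate the arc to $[t_1,\lambda t_1]$, where $t_1=T/(\lambda-1)$, and extend it by $\sigma(\lambda t)=-\lambda^2\sigma(t)$. The resulting function $X_*$ has period $2\log\lambda$. ∎

It remains to account for the terms $F\xi$ in (3), which include the damping of the actuators. We use the strong unstable manifold theorem [19] in the following form. Through a fixed point of a smooth local diffeomorphism passes a $C^1$ manifold whose points converge to the fixed point under backward iteration. It is tangent to the sum of the generalized eigenspaces for eigenvalues of modulus greater than one. Eigenvalues on the unit circle are allowed. The manifold varies continuously in smooth families with the same fixed point and eigenvalues.

**Proposition 5.** *Let $\nu=2$ and suppose that $G$ is not SPD. For every $\rho>0$, system (3) with $w\equiv0$ has a solution with $\xi(0)=0$ and $\|\sigma(t)\|\asymp t^2$ for small $t>0$.*

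*Proof.* Put $\tau=\log t$, $\sigma=t^2X$, $\dot\sigma=tV$ and $\eta=tZ$. Then (3) becomes
$$\begin{aligned}
\frac{dX}{d\tau}&=V-2X,&\qquad\frac{dV}{d\tau}&=-V-\rho G\frac X{\|X\|}+tF\,(tX,V,Z),\\
\frac{dZ}{d\tau}&=-Z+tQZ+t^2\Gamma X,&\frac{dt}{d\tau}&=t .
\end{aligned}\tag{8}$$
Regard $t\in\mathbb R$ as a state variable. This autonomous system is smooth where $X\neq0$. By Lemma 4, applied to $\rho G$, it has a periodic orbit or an equilibrium in $\{t=0,\ Z=0\}$. Let $\tau_0>0$ be a period.

Any point of this orbit is fixed by the time-$\tau_0$ map, and this map multiplies the coordinate $t$ by $e^{\tau_0}>1$. The unstable subspace is therefore not contained in $\{t=0\}$. Hence the unstable manifold contains a point with $t>0$.

The backward orbit of that point converges to the periodic orbit. In the original variables it is a solution with $\|\sigma(t)\|\asymp t^2$ and $\|\xi(t)\|\lesssim t$. It extends to $t=0$ with $\xi(0)=0$. ∎

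**Remark 2 (Meaning of the failure).** The ideal motion is still a solution. However, restarting the solution of Proposition 5 from times $t\downarrow0$ shows that arbitrarily small initial errors grow to a fixed size in bounded time. The ideal motion is thus Lyapunov unstable, along classical solutions on which $\sigma$ does not vanish. ▽

### 3.3 Rough disturbances and higher relative degree

In the remaining cases we let the disturbance absorb the lower-order terms.

**Lemma 6.** *Suppose that $\sigma^{(\nu)}=-G(n+w_*)$ has a solution with zero initial data that is not identically zero on any interval $[0,\varepsilon]$, where $w_*\in\mathcal D_\omega$ and $w_*(0)=0$. Then the law is not $\omega$-exact.*

*Proof.* Given $\rho$, multiply the solution by $\rho$, and define $\eta$ by (3) with $\eta(0)=0$. The resulting $\xi$ is Lipschitz near $t=0$ and solves (3) with
$$w=\rho w_*+G^{-1}F\xi .$$
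Since $w(0)=0$, freezing $w$ after a short time gives a disturbance in $\mathcal D_\omega$ of arbitrarily small amplitude for which a solution leaves zero. ∎

**Proposition 7.** *If $\nu=2$, $G$ is SPD and $\omega$ is not Osgood, then the law is not $\omega$-exact.*

*Proof.* Restricting to an eigenvector of $G$ and rescaling, it suffices to construct a solution of $\ddot z=-\operatorname{sign}z-w_*$ as in Lemma 6.

On an interval of length $T$ with $\omega(T)<1/2$, parametrized by $s\in[0,1]$, consider the arc
$$z=\pm T^2\Big(\frac{s(1-s)}2-\frac{\omega(T)}{4\pi}\sin2\pi s\Big),\qquad w_*=\mp\pi\,\omega(T)\sin2\pi s .$$
Since $|\sin2\pi s|\le4\pi s(1-s)$, the function $z$ has sign $\pm$ inside the interval, and it solves the equation. Its initial speed is $T(1-\omega(T))/2$ and its final speed is $T(1+\omega(T))/2$.

Choose $T_0$ with $\omega(T_0)<1/2$, and define $T_{k+1}>0$ by
$$T_{k+1}\big(1+\omega(T_{k+1})\big)=T_k\big(1-\omega(T_k)\big).$$
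Then $T_k-T_{k+1}\ge T_k\,\omega(T_k)$, so
$$\sum_kT_k\le\sum_k\int_{T_{k+1}}^{T_k}\frac{dh}{\omega(h)}<\infty .$$
Place arc $k+1$ immediately before arc $k$, with the opposite sign, and take the accumulation time as $t=0$. This gives a $C^1$ solution with zero initial data.

Within one arc, the increment of $w_*$ over a time $h\le T$ is at most $2\pi^2\omega(T)h/T\le2\pi^2\omega(h)$, by concavity. Since $w_*$ vanishes at all junctions and at $t=0$, twice this bound holds between any two times. Thus $w_*\in\mathcal D_\omega$. ∎

**Proposition 8.** *If $\nu\ge3$, the law is not $\omega$-exact for any $G$ and any $\omega$.*

*Proof.* By Lemma 6 and a time shift, it suffices to find a nonzero solution of $\sigma^{(\nu)}=-Gn$ with zero initial data. There are three cases.

*A negative eigenvalue.* If $Ge=ge$ with $g<0$ and $\|e\|=1$, take $\sigma=|g|t^\nu e/\nu!$.

*A positive eigenvalue.* Along an eigenvector, the equation reduces to the classical scalar equation $z^{(\nu)}=-\operatorname{sign}z$; compare [6, 7]. Start with $z=0$ and $z^{(j)}=a_j>0$ for $1\le j<\nu$. The next zero occurs at the time $T$ given by
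$$\frac{T^\nu}{\nu!}=\sum_{i=1}^{\nu-1}\frac{a_iT^i}{i!}.$$
In particular, $T\ge\nu a_{\nu-1}$. With $(i)_j=i(i-1)\cdots(i-j+1)$,
$$T^jz^{(j)}(T)=\sum_{i=1}^{\nu-1}\big((i)_j-(\nu)_j\big)\frac{a_iT^i}{i!}<0 ,\qquad 1\le j<\nu .$$
So the situation repeats with the opposite sign.

The new value of $a_{\nu-1}$ is $T-a_{\nu-1}\ge(1-1/\nu)T$. The next arc therefore lasts at least $(\nu-1)T\ge2T$. It follows that some arc occupies at least one third of $[0,1]$, and hence $\max_{[0,1]}|z^{(\nu-1)}|\ge1/6$. Letting the initial data tend to zero and extracting a convergent subsequence gives the required solution.

*A nonreal eigenvalue.* Restrict $G$ to the corresponding invariant plane. Then $\det G>0$, and the plane can be oriented so that $\sigma\wedge(-G\sigma)\ge c\|\sigma\|^2$ with $c>0$. Put $z_j=\sigma^{(j)}$, so that $z_\nu=-Gn$. There are arbitrarily small initial data for which
$$z_i\wedge z_j>0,\qquad0\le i<j\le\nu.\tag{9}$$

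We claim that (9) persists. While it holds, for $j<\nu$,
$$\frac d{dt}(z_i\wedge z_j)=z_{i+1}\wedge z_j+z_i\wedge z_{j+1}>0 .$$
At a first failure time, these inequalities are therefore still strict, and so is $z_0\wedge z_\nu>0$. The vectors $z_1,\dots,z_\nu$ then lie in angular order in one open half-plane. Failure thus requires $z_{\nu-1}=\gamma z_\nu$ with $\gamma>0$. But at such a time
$$\frac d{dt}(z_{\nu-1}\wedge z_\nu)=\gamma\det G\,\frac{z_0\wedge z_1}{\|z_0\|^2}>0,$$
which is impossible at a first zero. This proves the claim.

Now let $W=z_0\wedge z_{\nu-1}$ and $R=\max_{j<\nu}\|z_j\|^{1/(\nu-j)}$. Then $0<W\le R^{\nu+1}$ and $\dot W\ge c\|\sigma\|$. Moreover,
$$\int_t^{t+R(t)}\|\sigma\|\gtrsim R(t)^{\nu+1}.$$
To see this, dilate so that $R(t)=1$. The functions with such initial data and $\|\sigma^{(\nu)}\|\le\|G\|$ form a compact subset of $C^{\nu-1}[0,1]$ that does not contain zero.

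Set $t_0=0$ and $t_{k+1}=t_k+R(t_k)$. Then $W(t_{k+1})\ge W(t_k)+c_1R(t_k)^{\nu+1}$. By concavity and the bound $W\le R^{\nu+1}$,
$$W(t_{k+1})^{1/(\nu+1)}-W(t_k)^{1/(\nu+1)}\ge c_2(t_{k+1}-t_k).$$
Hence $R(t_k)\ge c_2t_k$, with $c_2>0$ independent of the initial data.

The times $t_k$ diverge, since $R^{\nu+1}\ge W(0)$. For bounded initial data, the first $t_k\ge1$ is uniformly bounded, because $R$ is uniformly bounded on $[0,1]$. Letting the initial data tend to zero again gives a nonzero limit solution. ∎

### 3.4 The criterion

We can now solve Problem 1.

**Theorem 9.** *Let A1 and A2 hold, and let $\omega$ be a modulus. The law (2) is $\omega$-exact if and only if*
$$\nu=2,\qquad CABK\ \text{is symmetric positive definite},\qquad\int_0^1\frac{dh}{\omega(h)}=\infty .$$
*In that case, for $w=K^{-1}(d+d_0)\in\mathcal D_\omega$ and any $\rho>\sup\|w\|$, every solution starting on the ideal trajectory satisfies $x\equiv x_{\rm o}$ and $y\equiv y_{\rm o}$.*

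*Proof.* Sufficiency and the last statement follow from Proposition 2. Conversely, Proposition 8 forces $\nu=2$. Proposition 5 then forces $G$ to be SPD, and Proposition 7 forces $\omega$ to be Osgood. ∎

The criterion does not involve the linear controller, the zeros of the plant or the damping of the hidden dynamics.

## 4 Design Practices Under Actuator Lags

Let the nominal plant $(A_{\rm n},B_{\rm n},C_{\rm n})$ have invertible high-frequency gain $H=C_{\rm n}B_{\rm n}$, as in [1]. Suppose that it is driven by the output $a$ of the actuators
$$\mu\mathcal T\dot a=-a+u+d,\tag{10}$$
where $\mu>0$ and $\mathcal T$ is positive diagonal. The complete plant has $\nu=2$ and
$$G=\mu^{-1}H\mathcal T^{-1}K .$$

### 4.1 Choice of the gain matrix

**Corollary 10.** *Let $\omega$ be Osgood and let $K$ be invertible.*

*(a) The law is $\omega$-exact for every choice of time constants in (10) if and only if $K=\Delta H^\top$ for a positive diagonal matrix $\Delta$.*

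*(b) With $K=H^{-1}$, the law is $\omega$-exact if and only if $\mathcal T$ commutes with $H^\top H$. Equivalently, actuators with different time constants must correspond to orthogonal columns of $H$.*

*Proof.* (a) Let $h_i$ be the columns of $H$ and $k_i^\top$ the rows of $K$. Then $H\mathcal T^{-1}K=\sum_i\mathcal T_{ii}^{-1}h_ik_i^\top$. This is symmetric for all $\mathcal T$ exactly when each $h_ik_i^\top$ is symmetric, that is, when $k_i=\Delta_{ii}h_i$. The matrix $H\mathcal T^{-1}\Delta H^\top$ is positive definite exactly when every $\Delta_{ii}$ is positive.

(b) The matrix $H\mathcal T^{-1}H^{-1}$ has positive eigenvalues. It is symmetric exactly when $H^\top H\mathcal T^{-1}=\mathcal T^{-1}H^\top H$.

Both claims now follow from Theorem 9. ∎

### 4.2 Accuracy with a data-based gain

For $m\ge2$, symmetry is not an open condition. No single $K$ is therefore exact for all $H$ in an uncertainty set with nonempty interior, such as the ellipsoid computed from data in [1]. The natural substitute is to take for $K$ the transpose of an estimate of $H$. The estimation error then enters only quadratically.

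Below, $\eta$ collects the errors in the zero dynamics of the nominal plant and in the controller state.

**Theorem 11.** *Fix the nominal plant, $\hat R_0$, $\mathcal T$ and $\rho$.*

*(a) Suppose that the invariant zeros of the nominal plant and the eigenvalues of the controller have negative real parts. Fix $\bar w\in[0,\rho)$ and $\Lambda\ge0$. There are $c_1,c_2,\delta>0$ with the following property. If*
$$\mu\le\delta,\qquad\kappa:=\|K-H^\top\|\le\delta,\qquad\sup\|w\|\le\bar w,$$
*and $w$ is $\Lambda$-Lipschitz, then every solution with $\|\sigma(0)\|\le\delta\mu$ and $\|\dot\sigma(0)\|+\|\eta(0)\|\le\delta$ has bounded error state and satisfies, for all $t\ge0$,*
$$\|\sigma(t)\|\le c_1\big(\|\sigma(0)\|+\mu\|\dot\sigma(0)\|^2\big)e^{-c_2t/\mu}+c_1\mu\kappa^2.\tag{11}$$

*(b) Let $K$ be a fixed invertible matrix such that $H\mathcal T^{-1}K$ is not SPD. There is $c>0$ such that, for all small $\mu$, some solution with $w\equiv0$ and zero initial error reaches $\|\sigma\|\ge c\mu$.*

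*Proof.* Let $\tilde a$ be the error in the actuator state. The normal form of the nominal plant gives
$$\dot\sigma=-H\tilde a+A_1\sigma+A_2\eta,\qquad\dot\eta=Q\eta+\Gamma\sigma .$$
Use (10) to eliminate $\tilde a$. In the variables $s=t/\mu$, $X=\sigma/\mu$ and $v=\dot\sigma$, with a prime denoting $d/ds$, we obtain
$$X'=v,\qquad Jv'+Dv=-\rho n-b .\tag{12}$$
Here
$$J=K^{-1}\mathcal TH^{-1},\qquad D=(HK)^{-1}-\mu JA_1,\qquad b=w+L_1\sigma+L_2\eta,$$
and the matrices $L_1,L_2$ are affine in $\mu$ and continuous in $K$.

(a) As $\mu,\kappa\to0$, the matrices $J$ and $D$ tend to the SPD matrices $H^{-\top}\mathcal TH^{-1}$ and $(HH^\top)^{-1}$. Write $J=S+\Omega$, with $S$ symmetric and $\Omega$ skew-symmetric. Then $\|\Omega\|\lesssim\kappa$. All constants below are uniform for small $\mu$ and $\kappa$.

Put $\beta=(\rho-\bar w)/2$, and choose $\gamma>0$ so that $\gamma v^\top Jv\le\frac12v^\top Dv$ for all $v$. Next choose $\varepsilon>0$ so that, in the region $\|X\|,\|v\|,\|\eta\|\le\varepsilon$,
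$$\|b\|\le\rho-\beta,\qquad\|Dv\|\le\beta/4,\qquad\gamma\|Jv\|\le\beta/2 .$$
In this region $\|v'\|\lesssim1$ and $\|b'\|\lesssim\mu$. For small $\delta$ we thus have $\|b'\|\le\gamma\beta/4$. The function
$$V=\tfrac12v^\top Sv+\rho\|X\|+b^\top X+\gamma X^\top Jv$$
satisfies $V\asymp\|v\|^2+\|X\|$ there. Almost everywhere,
$$\begin{aligned}
V'&=-v^\top Dv-v^\top\Omega v'+X^\top b'+\gamma\big(v^\top Jv-X^\top Dv-\rho\|X\|-b^\top X\big)\\
&\le-\tfrac12v^\top Dv-\tfrac12\gamma\beta\|X\|+c_3\kappa\|v\|\\
&\le-c_2V+c_4\kappa^2 .
\end{aligned}$$

As long as the solution stays in the region, $V(s)\lesssim V(0)e^{-c_2s}+\kappa^2$. Since $Q$ is Hurwitz, also $\|\eta\|\lesssim\|\eta(0)\|+\mu\varepsilon$. For small $\delta$, these bounds prevent the solution from reaching the boundary of the region. They therefore hold for all times, and $\|\sigma\|\lesssim\mu V$ gives (11).

(b) With $w=0$ and internal state $\eta/\mu$, system (12) has the form (3) in the time $s$. Its loop gain $H\mathcal T^{-1}K$ does not depend on $\mu$, and its other coefficients are polynomial in $\mu$. In (8), the periodic orbit and the eigenvalues of the period map are therefore the same for all $\mu$.

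At $\mu=0$, the proof of Proposition 5 gives a point of the unstable manifold with positive time coordinate and $X\ne0$. By continuous dependence, nearby such points exist for all small $\mu$. The corresponding solutions start from zero and reach $\|X\|\ge c$, that is, $\|\sigma\|\ge c\mu$. ∎

For $K=H^\top$, part (a) shows that exact output matching is also locally exponentially attractive, under the hypotheses stated there.

## 5 Examples

### 5.1 Inverse and transposed gains

Take
$$H=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\mathcal T=\operatorname{diag}(1,\tfrac12).$$
The choices $K=H^{-1}$ and $K=H^\top$ give, respectively,
$$\mu G=\begin{bmatrix}1&1\\0&2\end{bmatrix},\qquad\mu G=\begin{bmatrix}3&2\\2&2\end{bmatrix}.$$
The first matrix has distinct positive eigenvalues and positive definite symmetric part. Even so, exactness fails for every $\mu$ and $\rho$, although the nominal plant is perfectly decoupled. The second choice is exact for every Osgood modulus.

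### 5.2 Sharpness of the accuracy bound

Let the nominal plant be $\dot y=a$ with $m=2$, and take $\mathcal T=I$, $\hat R_0=0$ and $w=0$. Identify $\mathbb R^2$ with $\mathbb C$, and let $K$ be multiplication by $1+\mathrm j\kappa$, with $\kappa>0$. The error equation
$$\mu\ddot\sigma+\dot\sigma=-\rho(1+\mathrm j\kappa)\frac{\sigma}{|\sigma|}$$
has the solution
$$\sigma(t)=\rho\mu\kappa^2e^{-\mathrm jt/(\mu\kappa)} .$$
For small $\kappa$, its initial state satisfies the hypotheses of Theorem 11(a). The term $\mu\kappa^2$ in (11) therefore cannot be improved.

### 5.3 The case studies of Riva et al.

The helicopter in [1] has one input. If its propellers are modeled by a first-order lag, then $\nu=2$ and $G$ is a scalar, positive for the correct feedback sign. By Proposition 2, the lag alone does not destroy exactness, provided that $w$ is regular and within the control authority. Sampling, further lags and dry friction acting downstream of the propellers are not covered by this statement.

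For the triple tank in [1], add pump lags and write $(\mu\mathcal T)^{-1}=\operatorname{diag}(g_1,g_2)$. With the gain $K$ reported there,
$$G_{12}\approx-28.27\,g_2,\qquad G_{21}\approx44.07\,g_1-72.19\,g_2 .$$
Exactness survives for a single ratio of time constants, $g_2/g_1\approx1.003$, and fails for every other ratio.

## 6 Conclusions

For square plants of strict relative degree at least two, we have characterized when the unit-vector model-reference law remains exact under ideal switching. The results are: (i) sufficiency of relative degree two, an SPD loop gain and Osgood regularity, at any gain exceeding the equivalent control (Proposition 2); (ii) necessity of an SPD loop gain, by means of self-similar motions that need no disturbance (Lemmas 3 and 4, Proposition 5); (iii) necessity of the other two conditions (Propositions 7 and 8); (iv) the description of all gains that tolerate arbitrary first-order actuator lags (Corollary 10); and (v) a sharp local accuracy bound for estimated gains, under stability and Lipschitz assumptions (Theorem 11). Plants without a strict relative degree, such as those with lags in only some channels, are not treated here.

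## References

[1] G. Riva, G. P. Incremona, S. Formentin, and A. Ferrara. Robust data-driven model-reference control of linear perturbed systems via sliding mode generation. arXiv:2602.05442, 2026.

[2] V. Utkin and J. Shi. Integral sliding mode in systems operating under uncertainty conditions. In *Proc. 35th IEEE Conference on Decision and Control*, 1996.

[3] M. C. Campi, A. Lecchini, and S. M. Savaresi. Virtual reference feedback tuning: a direct method for the design of feedback controllers. *Automatica*, 38, 2002.

[4] S. V. Baida. Unit sliding mode control in continuous- and discrete-time systems. *International Journal of Control*, 57, 1993.

[5] L. Hsu, J. P. V. S. Cunha, R. R. Costa, and F. Lizarralde. Multivariable output-feedback sliding mode control. In *Variable Structure Systems: Towards the 21st Century*. Springer, 2002.

[6] D. V. Anosov. On stability of equilibrium points of relay systems. *Automation and Remote Control*, 20, 1959.

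[7] A. Yu. Pogromsky, W. P. M. H. Heemels, and H. Nijmeijer. On solution concepts and well-posedness of linear relay systems. *Automatica*, 39, 2003.

[8] L. Fridman and A. Levant. Higher-order sliding modes. In *Sliding Mode Control in Engineering*. Marcel Dekker, 2002.

[9] A. Levant. Chattering analysis. *IEEE Transactions on Automatic Control*, 55, 2010.

[10] D. J. W. Simpson. Refracting Filippov systems: sliding dynamics without sliding regions. arXiv:2603.10333, 2026.

[11] Frequency content of the sliding variable in relay sliding mode control with first-order actuator dynamics. arXiv:2612.12925, 2026.

[12] F. Colombini, E. De Giorgi, and S. Spagnolo. Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps. *Annali della Scuola Normale Superiore di Pisa*, 6, 1979.

[13] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Archive for Rational Mechanics and Analysis*, 154, 2000.

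[14] M. V. Berry and P. Shukla. Hamiltonian curl forces. *Proceedings of the Royal Society A*, 471, 2015.

[15] M. Takegaki and S. Arimoto. A new feedback method for dynamic control of manipulators. *Journal of Dynamic Systems, Measurement, and Control*, 103, 1981.

[16] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[17] M. Mueller. Normal form for linear systems with respect to its vector relative degree. *Linear Algebra and its Applications*, 430, 2009.

[18] N. G. Lloyd. *Degree Theory*. Cambridge University Press, 1978.

[19] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, 1977.
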